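# Regularized 2SLS with Infinitely Many Spatial Lags: Sharp Thresholds and Spurious Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization allows two-stage least squares (2SLS) to use every spatial lag of the covariates as an instrument. I determine how many instruments such an estimator effectively uses and in which direction they bias it. With geometric weights on the lags and regularization parameter $\alpha$, the effective number is $O(\log(1/\alpha))$, whatever the structure of the network. The known efficiency condition $\alpha\gg n^{-1/4}$ can therefore be replaced by $\log(1/\alpha)=o(\sqrt n)$. The new condition is sharp, permits a data-driven $\alpha$, and extends to weak identification. When the network's eigenvalues fill an interval, the bias is governed by an explicit measure that depends on the network only through the two endpoints. On a hexagonal map with no social interaction at all, least squares estimates the network effect consistently. Regularized 2SLS instead converges to a number no smaller than $8/11$, and its $t$-ratio diverges.

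## 1 Introduction

The subject of this paper is the estimation of network effects when all the spatial lags $WX,W^2X,\dots$ serve as instruments. Bramoullé, Djebbari and Fortin (2009) show that these lags can identify the endogenous effect. Tchuente (2019) proposes to use the whole infinite sequence, regularizing the inverse of its covariance operator, as a remedy for many instruments and weak identification. I ask how many instruments this estimator really uses, and where they pull it.

The existing theory bounds the effective number of instruments by $O(1/\alpha)$. I show that, with geometrically decaying weights, it is $O(\log(1/\alpha))$. Under strong identification, Tchuente's Proposition 4 obtains asymptotic normality from $\alpha^2\sqrt n\to\infty$ and a source condition. For a row-normalized network or a bounded number of groups, I need only $\alpha\to0$ and $\log(1/\alpha)=o(\sqrt n)$. The result is uniform in $\alpha$, so it justifies conventional inference after $\alpha$ has been selected from such a range. Tchuente leaves that problem open. I also give a selection rule that remains efficient however slowly the concentration parameter diverges.

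I then compute the bias for undirected networks whose eigenvalues fill an interval. The bias of ordinary least squares (OLS) involves an average over the eigenvalues of $W$. The bias of regularized 2SLS involves an average over a different measure, which ignores how the eigenvalues are distributed inside the interval. The formula gives necessary and sufficient conditions for consistency and for a centered normal limit.

The difference between the two measures matters most when there is no social interaction. The excluded lags are then irrelevant. With independent observations, many irrelevant instruments lead 2SLS to the limit of OLS (see Chao and Swanson (2005)), which here is the true value, zero. Spatial lags lead it to an explicit positive number whenever the spectrum extends further to the right than to the left. Triangles in the network are one source of this asymmetry.

The closest work on the bias is by Liu and Lee (2010, 2013). They express the many-instrument bias of spatial 2SLS as a trace and correct it using preliminary estimates. I evaluate the limit of that trace for regularized lags. Carrasco (2012) and Carrasco and Tchuente (2016) study regularization with independent observations, under polynomial lower bounds on $\alpha$. Kelejian, Prucha and Yuzefovich (2004) attain efficiency by combining the lags into one estimated instrument. Hayes and Levin (2024), Wang and Jadbabaie (2025) and Canen and Chadha (2026) study weak identification caused by dense or sparse networks, rather than by a growing set of lags.

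Several tools come from approximation theory. Fast decay of the singular values of Krylov matrices is well known (Beckermann and Townsend (2017)). For a fixed scalar measure, the analogue of the covariance operator is a restriction operator on analytic functions (Parfenov (1984); Gustafsson, Putinar and Shapiro (2003)). The use of a conformally adapted basis goes back to Erokhin (1968). Equilibrium measures are known to describe the zeros of minimal Blaschke products (Fisher and Saff (1999)) and Lanczos eigenvalue approximations (Kuijlaars (2000)). My contribution is the limit of the regularized sample projection on a growing network, and the resulting theory of the estimator.

Section 2 sets out the model. Section 3 treats efficiency and the choice of $\alpha$, and Section 4 derives the bias. Section 5 applies the results to neighborhood maps, and Section 6 discusses their scope. All proofs are in the appendices.

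## 2 The Model

There are $n$ individuals in $\bar r$ groups, and
$$Y=\lambda_0WY+X\beta_1+WX\beta_2+\iota\gamma+u,\qquad u=\rho_0Mu+\varepsilon. \tag{1}$$
The matrices $W$ and $M$ are known and block diagonal, $\iota$ contains the group indicators, and $X$ is $n\times k$. The quantities $k$, $\rho_0$ and $\lambda_0\in(-1,1)$ are fixed. The nonrandom vectors $\beta_1,\beta_2,\gamma$ have bounded entries and may vary with $n$.

Let $J$ be the orthogonal projector that annihilates $\iota$ and $M\iota$. Define
$$R=I-\rho_0M,\qquad G=W(I-\lambda_0W)^{-1},\qquad \psi=\lambda_0\beta_1+\beta_2 .$$
Since $G=W+\lambda_0WG$, the first stage is
$$WY=WX\beta_1+WGX\psi+G\iota\gamma+GR^{-1}\varepsilon. \tag{2}$$
Put $Z=(WY,X,WX)$, $\delta_0=(\lambda_0,\beta_1',\beta_2')'$ and $U=JR(X,WX)$. The infeasible best instrument is $f=\mathbb E(JRZ\mid X)$.

Let $v$ be the residual from regressing $JR(WGX\psi+G\iota\gamma)$ on $U$, and let $\mu=\|v\|$. Up to scale, $\mu^2$ is the concentration parameter for $\lambda_0$.

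The instruments of order $j\ge0$ are $Q_j=J(W^jB,\,MW^jB)$, where $B$ has $d$ columns.

- In general $B=(X,\iota)$, which includes the Bonacich centrality instruments. I then set $\zeta=\|\psi\|+\|\gamma\|$.
- If $W\iota=\iota$, the centrality instruments vanish. I then take $B=X$ and $\zeta=\|\psi\|$.

Giving weight $\pi_j$ to order $j$, the $n\times n$ form of the sample covariance operator is
$$\Omega=\frac1n\sum_{j\ge0}\pi_jQ_jQ_j'.$$
For $0<\alpha\le1$, the regularized projection is $P^\alpha=q_\alpha(\Omega)$. The Tikhonov (T), Landweber–Fridman (LF) and principal component (PC) filters are, respectively,
$$q_\alpha(\nu)=\frac{\nu^2}{\nu^2+\alpha},\qquad q_\alpha(\nu)=1-(1-c_0\nu^2)^{1/\alpha},\qquad q_\alpha(\nu)=1\{\nu^2>\alpha\}.$$
Here $c_0>0$ is fixed and $c_0\|\Omega\|^2<1$. Tchuente indexes PC by the number of components, so my comparisons with his rates concern T and LF.

With a preliminary estimator $\tilde\rho$ and $\tilde R=I-\tilde\rho M$, the regularized 2SLS estimator is
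$$\hat\delta=(Z'\tilde R'P^\alpha\tilde RZ)^{-1}Z'\tilde R'P^\alpha\tilde RY .$$
Its first coordinate is $\hat\lambda$. The conventional variance of $\hat\lambda$ is the error variance times $\hat V_\alpha=[(Z'\tilde R'P^\alpha\tilde RZ)^{-1}]_{11}$. I call $N=\operatorname{tr}P^\alpha$ the effective number of instruments and write $L=\log(1/\alpha)$.

**Assumption 1.** The $\varepsilon_i$ are independent of $X$ and are i.i.d. draws from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**Assumption 2.** The entries of $X$ and the norms $\sup_j\|W^j\|$, $\|M\|$ and $\|R^{-1}\|$ are bounded uniformly in $n$. The eigenvalues of $U'U/n$ are bounded away from zero, and $\tilde\rho-\rho_0=O_p(n^{-1/2})$.

**Assumption 3.** The weights $\pi_j$ are positive, summable and independent of $n$, and $\pi_{j+1}/\pi_j\to\theta^2$ for some $\theta\in[0,1]$.

Geometric weights, the example suggested by Tchuente, have $0<\theta<1$. The weights $1/j!$ have $\theta=0$, and the weights $(1+j)^{-2}$ have $\theta=1$.

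## 3 Efficiency of the Regularized 2SLS

In this section $X$ is treated as fixed, and the network may be directed.

### 3.1 The Effective Number of Instruments

Let $\bar\lambda=(1+|\lambda_0|)/2$. The error in approximating the best instrument is controlled by
$$\eta(\alpha)=\inf_{m\ge2}\Big\{\bar\lambda^{2m}+\sqrt\alpha\sum_{j<m}\pi_j^{-1}\Big\}.$$
This function tends to zero with $\alpha$. If $\theta>0$, taking $m$ to be a small multiple of $L$ shows that it is bounded by a constant times a positive power of $\alpha$.

**Proposition 1.** *Let Assumptions 1–3 hold with $\theta<1$. For T, LF and PC:*

1. *$N\le Cd(1+L)$ for all $\alpha\in(0,1]$.*
2. *Let $\alpha_1\le\alpha_2$ be nonrandom sequences tending to zero such that*
$$d\log(1/\alpha_1)=o(\mu),\qquad n\zeta^2\eta(\alpha_2)=o(\mu^2). \tag{3}$$
*Then*
$$(f'f)^{1/2}(\hat\delta-\delta_0)=(f'f)^{-1/2}f'\varepsilon+o_p(1),$$
$$\mu(\hat\lambda-\lambda_0)=v'\varepsilon/\mu+o_p(1),\qquad \mu^2\hat V_\alpha=1+o_p(1).$$
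*The supremum of each remainder over $\alpha\in[\alpha_1,\alpha_2]$ is $o_p(1)$.*

The estimator is thus equivalent to the infeasible best instrumental variables estimator, which is what I mean by efficient. If $\max_i|v_i|/\mu\to0$, its limit is normal. Conventional confidence intervals, with any consistent estimate of $\sigma^2$, are then valid for every selection rule that falls in $[\alpha_1,\alpha_2]$ with probability tending to one.

When $d$ is bounded and $\mu^2\asymp n$, condition (3) reduces to $\log(1/\alpha_1)=o(\sqrt n)$. Centrality instruments from many groups are also covered. If $\mu^2\asymp n$ and $0<\theta<1$, a sufficiently large negative power of $n$ satisfies (3) whenever $\bar r\log n=o(\sqrt n)$.

### 3.2 Selection of the Regularization Parameter

Condition (3) suggests tying $\alpha$ to the strength of identification. A pilot variance does this.

**Proposition 2.** *Let Assumptions 1–3 hold with $\theta<1$. Suppose that $d$ is bounded, $\mu\to\infty$ and $\mu^2\ge cn\zeta^2$. Let $\hat\alpha=\min(1,\hat V_1)$, where $\hat V_1$ is computed with T at $\alpha=1$. Then the three expansions of Proposition 1 hold at $\alpha=\hat\alpha$ for T, LF and PC.*

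No rate of divergence is required of $\mu$. The next section shows that a fixed power of $n$ lacks this property.

## 4 Bias and Weak Identification

### 4.1 Regularization and the Network Spectrum

I now take $M=0$ and $W$ row-normalized, so that $J$ subtracts group means. Let $\bar W$ be the restriction of $JW$ to the range of $J$. Its eigenvalues are those of $W$, with one unit eigenvalue removed for each group.

For an interval $[a,b]$, write $\tau(t)=\frac{a+b}2+\frac{b-a}2\cos t$. The *cells of order $m$* are the images under $\tau(\cdot)$ of the $m$ equal closed subintervals of $[0,\pi]$.

**Assumption 4.** $M=0$, and $W$ is the row normalization of a symmetric nonnegative matrix with zero diagonal. The ratio of the largest to the smallest degree is bounded. There are constants $-1\le a<0<b\le1$, $\kappa\ge1$ and $c>0$, and integers $m_n\to\infty$ with $m_n^\kappa\log n=o(n)$, such that:

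1. the largest distance from an eigenvalue of $\bar W$ to $[a,b]$ tends to zero;
2. for $m\le m_n$, each cell of order $m$ contains at least $cnm^{-\kappa}$ eigenvalues, counted with multiplicity.

If $\theta=1$, I also require $a>-1$ and $b=1$.

**Assumption 5.** The rows of $X$ are i.i.d. draws from a fixed bounded law with nonsingular covariance matrix. The sequence $\alpha$ is nonrandom, $\alpha\to0$ and $L=o(m_n)$.

Section 5 verifies Assumption 4 for standard spatial designs. By Lemma 3 in the appendix, Assumptions 4 and 5 imply that Assumption 2 holds and $\mu^2\asymp n\|\psi\|^2$, with probability tending to one.

For $0\le\theta<1$, define
$$\Delta_\theta(\tau)=(\tau-a)(b-\tau)(1-\theta^2a\tau)(1-\theta^2b\tau),$$
$$\omega_\theta(d\tau)=\frac{d\tau}{I_1\sqrt{\Delta_\theta(\tau)}}\ \text{ on }(a,b),\qquad I_1=\int_a^b\Delta_\theta^{-1/2}. \tag{4}$$
Thus $\omega_0$ is the arcsine law of $[a,b]$. Let $\omega_1$ be the unit mass at $1$. For $0<\theta<1$, put $I_2=\int_b^{1/\theta}|\Delta_\theta|^{-1/2}$.

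**Proposition 3.** *Under Assumptions 3–5, for T, LF and PC, $N\overset p\to\infty$ and*
$$\frac1N\operatorname{tr}\big(P^\alpha h(\bar W)\big)\overset p\to\int h\,d\omega_\theta$$
*for every continuous $h$ on $[-1,1]$. If $0<\theta<1$, then*
$$N/L\overset p\to c_\theta:=\frac{kI_1}{4\pi I_2}.$$
*The limit of $N/L$ is $0$ if $\theta=0$ and $\infty$ if $\theta=1$.*

The limit is the same for all three filters and for every covariate distribution. Two networks with the same $a$ and $b$ share it, even if their eigenvalue distributions differ greatly.

### 4.2 Sharp Thresholds

Let $g(\tau)=\tau/(1-\lambda_0\tau)$, $g_1=\int g\,d\omega_\theta$ and $g_2=\int g^2d\omega_\theta$.

**Proposition 4.** *Let Assumptions 1 and 3–5 hold. For T, LF and PC, and any bounded sequence $\psi$,*
$$\hat\lambda-\lambda_0=\frac{v'\varepsilon+\sigma^2g_1N+o_p(\mu+N)}{(\mu^2+\sigma^2s_nN)(1+o_p(1))}. \tag{5}$$
*Here $s_n=\operatorname{tr}(G'P^\alpha G)/N$ lies between two positive constants with probability tending to one, and $s_n\overset p\to g_2$ if $W$ is symmetric. If $a+b>0$ and $\lambda_0\ge0$, then $g_1\ge(a+b)/2$.*

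*If $0<\theta<1$ and $g_1\ne0$, then:*

1. *$\hat\lambda$ is consistent if and only if $L=o(n\|\psi\|^2)$.*
2. *Suppose $n\|\psi\|^2\to\infty$. Then $\mu(\hat\lambda-\lambda_0)\overset d\to\mathcal N(0,\sigma^2)$ if and only if $L=o(\sqrt n\|\psi\|)$. If $L/\mu\overset p\to c_*<\infty$, the limit is $\mathcal N(\sigma^2g_1c_\theta c_*,\,\sigma^2)$.*

The ring in Section 5 satisfies these assumptions for all $L=o(n/\log n)$. Hence the condition $\log(1/\alpha)=o(\sqrt n)$ of Section 3 cannot be improved.

For an example under weak identification, take $\alpha=n^{-1/5}$, which satisfies Tchuente's rate condition, and let $n\|\psi\|^2=\sqrt{\log n}$. By part 1 the estimator is inconsistent. The rule of Proposition 2 makes it consistent and efficient in the same model.

### 4.3 Spurious Network Effects

Suppose there is no interaction, so that $\lambda_0=0$ and $\beta_2=0$. Then $\psi=0$ and the lags carry no information about $\lambda_0$. This case lies outside Tchuente's rank assumption, but it is the null hypothesis of a test for social interaction.

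The usual $t$-ratio is $\hat\lambda/(\hat\sigma^2\hat V_\alpha)^{1/2}$, with $\hat\sigma^2=\|J(Y-Z\hat\delta)\|^2/n$.

**Proposition 5.** *Let Assumptions 1 and 3–5 hold with $\lambda_0=0$, $\beta_2=0$ and $a+b>0$. For T, LF and PC:*

1. *$\hat\lambda$ exceeds a positive constant with probability tending to one, and its $t$-ratio tends to $+\infty$ in probability.*
2. *If $W$ is symmetric, then*
$$\hat\lambda\overset p\to\lambda^*(\theta)=\frac{\int\tau\,d\omega_\theta}{\int\tau^2d\omega_\theta},\qquad\text{where}\quad\lambda^*(0)=\frac{4(a+b)}{3a^2+2ab+3b^2},\quad\lambda^*(1)=1 .$$
3. *If $\bar r=o(n)$, the within-group OLS estimator of $\lambda_0$ is consistent.*

Polynomial weights have a further consequence. If $\theta=1$, $W$ is symmetric and $\mu^2=o_p(N)$, then (5) gives $\hat\lambda\overset p\to\lambda_0+1/g(1)=1$. The estimator reports a spatial unit root whatever the true value of $\lambda_0$.

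## 5 Application: Neighborhood Maps

Place one group of $n=\ell^\kappa$ individuals on the torus $(\mathbb Z/\ell\mathbb Z)^\kappa$. Link $i$ to $i+S$, where $S=-S$ is a fixed, finite, nonempty subset of $\mathbb Z^\kappa\setminus\{0\}$. Two cases are of particular interest:

- The *ring* has $\kappa=1$ and $S=\{\pm1,\pm2\}$.
- The *hexagonal map* has $\kappa=2$ and $S=\pm\{(1,0),(0,1),(1,1)\}$. It is a stylized map of municipalities, each bordering six others.

**Proposition 6.**

1. *Every such lattice satisfies conditions 1 and 2 of Assumption 4 with $b=1$, for any $m_n\to\infty$ with $m_n^\kappa\log n=o(n)$.*
2. *On the ring, $a=-9/16$ and $\lambda^*(\theta)\ge\lambda^*(0)=448/723$. On the hexagonal map, $a=-1/2$ and $\lambda^*(\theta)\ge\lambda^*(0)=8/11$. Both bounds hold for all $\theta\in[0,1]$.*
3. *Let the network be any bounded-degree triangulation of a closed surface, forming one group. Suppose it contains an $\ell\times\ell$ piece of the hexagonal map, with $\ell^2\ge cn$, whose interior nodes have no other links. Then Assumption 4 holds with $[a,b]=[-1/2,1]$, $\kappa=2$ and $m_n=\lfloor n^{1/5}\rfloor$.*

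On the hexagonal map, the spurious limit therefore arises whenever $\alpha\to0$ at a polynomial rate or more slowly, and for all weights in Assumption 3. By part 3, the false rejection persists when most of the map is irregular.

## 6 Conclusion

With geometric weights, infinitely many spatial lags act like a number of instruments proportional to $\log(1/\alpha)$. Under strong identification, very little regularization is therefore needed. Under weak identification, $\alpha$ should follow the concentration parameter. Otherwise the estimator is drawn towards a point determined by the edges of the network spectrum, and it can find a large network effect where none exists.

The results are asymptotic, and $N$ grows slowly when $\alpha$ is a power of $n$. I make no claim about the size of the distortion in a given sample. The bias formula also excludes spectra with gaps, directed networks and centrality instruments, although Proposition 1 covers them.

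## A Appendix: Summary of Notation

I write $P=P^\alpha$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm. Positive constants $c,C$ do not depend on $n$ or $\alpha$.

The matrix $h(\bar W)$ is extended by zero on the span of $\iota$. For $h=(h_1,\dots,h_k)'$, put
$$h[X]=\sum_lh_l(\bar W)x_l,$$
where $x_l$ is column $l$ of $JX$.

The Chebyshev polynomials are $T_j$. The set $\mathcal E_\varrho$ is the open ellipse with foci $\pm1$ and sum of semiaxes $\varrho$. I use three classical inequalities of Bernstein.

- If a polynomial $y$ of degree at most $p$ is bounded by $1$ on $[-1,1]$, then $y(\cos t)$ is $p$-Lipschitz in $t$.
- The same polynomial is bounded by $\varrho^p$ on $\mathcal E_\varrho$.
- An analytic function bounded by $1$ on $\mathcal E_\varrho$ has $j$th Chebyshev coefficient at most $2\varrho^{-j}$ in modulus.

## B Appendix: Lemmas

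**Lemma 1.** *Under Assumptions 2 and 3:*

(i) *For any matrix $E$ with $n$ columns, $\|EP^{1/2}\|_F^2\le C(n\sqrt\alpha)^{-1}\sum_j\pi_j\|EQ_j\|_F^2$.*

(ii) *If $w=n^{-1/2}\sum_jQ_j\xi_j$, then $w'(I-P)w\le C\sqrt\alpha\sum_j\|\xi_j\|^2/\pi_j$.*

(iii) *$\|U'(I-P)U\|\le Cn\sqrt\alpha$ and $v'(I-P)v\le Cn\zeta^2\eta(\alpha)$.*

**Proof of Lemma 1.** Each filter satisfies $q_\alpha(\nu)\le C\min(1,\nu^2/\alpha)$ and $1-q_\alpha(\nu)\le C\min(1,\alpha/\nu^2)$. Hence
$$q_\alpha(\nu)\le C\nu/\sqrt\alpha,\qquad \nu(1-q_\alpha(\nu))\le C\sqrt\alpha .$$
The first inequality gives $P\le C\Omega/\sqrt\alpha$, which proves (i).

For (ii), define $\mathcal Qz=n^{-1/2}\sum_j\sqrt{\pi_j}Q_jz_j$ on square-summable sequences. Then $\Omega=\mathcal Q\mathcal Q^*$, so $\|(I-P)^{1/2}\mathcal Q\|^2\le C\sqrt\alpha$. Take $z_j=\xi_j/\sqrt{\pi_j}$.

For (iii), note that $JRW^jB\xi=Q_j(\xi',-\rho_0\xi')'$. The bound for $U$ follows from (ii). The regression coefficient that defines $v$ is $O(\zeta)$. Expanding $G$ therefore gives $v=\sum_jQ_j\xi_j$ with $\|\xi_j\|\le C\zeta\bar\lambda^j$. Since $\|\iota\|_F^2=n$, we have $\|Q_j\|_F\le C\sqrt n$. The terms with $j\ge m$ thus have total norm at most $C\sqrt n\zeta\bar\lambda^m$. Apply (ii) to the remaining terms. ∎

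**Lemma 2.** *Under Assumption 1, conditionally on $X$, for nonrandom $E$ and $w$:*

(i) *$\varepsilon'E\varepsilon=\sigma^2\operatorname{tr}E+O_p(\|E\|_F)$.*

(ii) *$\sup_{\alpha\le\alpha_2}|w'(I-P^\alpha)\varepsilon|=O_p(\|(I-P^{\alpha_2})w\|)$.*

**Proof of Lemma 2.** Part (i) follows from $\operatorname{Var}(\varepsilon'E\varepsilon)\le C\|E\|_F^2$.

For (ii), write $1-q_\alpha=r_\alpha(1-q_{\alpha_2})$. For T, LF and PC, respectively, $r_\alpha(\nu)$ is
$$\frac{\alpha(\nu^2+\alpha_2)}{\alpha_2(\nu^2+\alpha)},\qquad(1-c_0\nu^2)^{1/\alpha-1/\alpha_2},\qquad1\{\nu^2\le\alpha\}.$$
Each is nonincreasing in $\nu$ and takes values in $[0,1]$.

Order orthonormal eigenvectors $z_i$ of $\Omega$ by increasing eigenvalue. Put $t_i=z_i'(I-P^{\alpha_2})w$ and $S_m=\sum_{i\le m}t_iz_i'\varepsilon$. Summation by parts bounds the supremum by $\max_m|S_m|$.

Each increment of $S_m$ is a linear form in the independent errors, so
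$$\mathbb E(S_m-S_l)^4\le C\Big(\sum_{l<i\le m}t_i^2\Big)^2 .$$
Under this condition, Billingsley (1999, Theorem 10.2) gives $\Pr(\max_m|S_m|\ge x)\le Cx^{-4}(\sum_it_i^2)^2$. ∎

**Lemma 3.** *Under Assumptions 4 and 5:*

(i) *$\bar W$ is diagonalizable with eigenvalues $\tau_i\in[-1,1]$, and $\|h(\bar W)\|\le C\max_i|h(\tau_i)|$.*

(ii) *On an event depending only on $X$, with probability tending to one, the following holds for all $1\le p\le cm_n$. Let $h:[-1,1]\to\mathbb R^k$ and $h_*=\max_{[a,b]}\|h\|$. If $t\mapsto h(\tau(t))$ is $ph_*$-Lipschitz, then $\|h[X]\|^2\ge cnp^{-\kappa}h_*^2$.*

(iii) *On that event, for large $n$, $U'U\ge cnI$, $\mu^2\asymp n\|\psi\|^2$ and $\max_i|v_i|\le C\|\psi\|$.*

**Proof of Lemma 3.** (i) The matrix $W$ is a self-adjoint contraction for the degree-weighted inner product. After rescaling, the associated norm is uniformly equivalent to the Euclidean norm.

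Let $\mathcal V$ be the weighted orthogonal complement of the span of $\iota$. It is invariant under $W$. Since $JW=JWJ$, the bijection $J:\mathcal V\to\operatorname{range}J$ intertwines $W$ and $\bar W$. Its inverse is a weighted orthogonal projection, so both maps are uniformly bounded. This proves (i).

(ii) Consider a cell $\mathcal I$ containing $n_{\mathcal I}$ eigenvalues, and let $E=1_{\mathcal I}(\bar W)$. This is a bounded idempotent of rank $n_{\mathcal I}$, so $\|E\|_F^2\asymp n_{\mathcal I}$. It annihilates the mean of $X$.

For a vector $z$ of independent, bounded, standardized variables, Rudelson and Vershynin (2013, Theorem 2.1) give
$$\Pr\big(\big|\|Ez\|-\|E\|_F\big|>x\big)\le2\exp(-cx^2/\|E\|^2).$$
Apply this to the columns of $X$ and to their pairwise sums and differences, standardized, with $x$ a small multiple of $\|E\|_F$. Polarization shows that
$$c\sqrt{n_{\mathcal I}}\,\|\xi\|\le\|EX\xi\|\le C\sqrt{n_{\mathcal I}}\,\|\xi\|\quad\text{for all }\xi\in\mathbb R^k,$$
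except with probability $Ce^{-cn_{\mathcal I}}$. Over all cells of order at most $m_n$, the failure probability is at most $Cm_n^2\exp(-cnm_n^{-\kappa})$, which tends to zero.

Take $m=\lceil C_1p\rceil$ and a cell of order $m$ containing a point $\tau_0$ where $\|h(\tau_0)\|=h_*$. Then
$$Eh[X]=EXh(\tau_0)+\sum_l\big((h_l-h_l(\tau_0))1_{\mathcal I}\big)(\bar W)\,Ex_l .$$
The first term has norm at least $c\sqrt{n_{\mathcal I}}h_*$. By (i), the second has norm at most $C\sqrt{n_{\mathcal I}}h_*/C_1$. Choose $C_1$ large, and use $\|E\|\le C$ and $n_{\mathcal I}\ge cnm^{-\kappa}$.

(iii) The smooth functions $1$, $\tau$ and $\tau g(\tau)$ are linearly independent on $[a,b]$. By equivalence of norms in finite dimension, (ii) applies with a fixed $p$ to every $h=\psi\tau g(\tau)-\xi_0-\xi_1\tau$. It gives
$$\|h[X]\|^2\ge cn(\|\psi\|^2+\|\xi_0\|^2+\|\xi_1\|^2).$$
This proves both lower bounds, and $\mu^2\le Cn\|\psi\|^2$ is immediate. The regression coefficients defining $v$ are therefore $O(\|\psi\|)$. The last claim follows because $J$, $W$ and $G$ have bounded absolute row sums. ∎

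Whenever Assumptions 4 and 5 are in force below, I condition on an arbitrary sequence of matrices $X$ in this event.

**Lemma 4.** *Let $0<\theta<1$ and $\varrho=\exp(\pi I_2/I_1)$. There is a conformal map $\phi$ from $\{|z|<1/\theta\}$ onto $\mathcal E_\varrho$ that is analytic near the closed disc and real on its real diameter. It maps $[a,b]$ onto $[-1,1]$ and carries $\omega_\theta$ to the arcsine law.*

**Proof of Lemma 4.** The roots of $\Delta_\theta$ are $a$, $b$, $a^*=1/(\theta^2a)$ and $b^*=1/(\theta^2b)$. They satisfy
$$a^*<-1/\theta<a<b<1/\theta<b^*.$$
The Schwarz–Christoffel integral $s(z)=(\pi/I_1)\int_z^b\Delta_\theta^{-1/2}$ maps the upper half-plane onto a rectangle. The top side of the rectangle is $[0,\pi]$, the image of $[a,b]$.

The inversion $z\mapsto1/(\theta^2\bar z)$ preserves the upper half-plane and exchanges $a$ with $a^*$ and $b$ with $b^*$. It therefore corresponds to reflection in the horizontal midline of the rectangle. So $s$ maps the upper half-disc onto
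$$\{0<\operatorname{Re}s<\pi,\ -\log\varrho<\operatorname{Im}s<0\},$$
and $\phi=\cos s$ maps it onto the upper half of $\mathcal E_\varrho$. Since $\phi$ is real on $(a^*,b^*)$, Schwarz reflection extends it across that interval. Finally, $s$ carries $\omega_\theta$ to the uniform law on $[0,\pi]$. ∎

For $\theta=0$, let $\phi$ be the increasing affine map from $[a,b]$ onto $[-1,1]$. For $0\le\theta<1$, define
$$\mathcal K_p=\{(y\circ\phi)[X]:y\text{ is an }\mathbb R^k\text{-valued polynomial of degree}<p\},$$
and let $\Pi_p$ be the orthogonal projector onto $\mathcal K_p$.

By (4), the map $t\mapsto\arccos\phi(\tau(t))$ has a bounded derivative. Bernstein's inequality and Lemma 3(ii) therefore give, for $p=o(m_n)$ and $\deg y\le p$,
$$\max_{[-1,1]}\|y\|\le Cp^{\kappa/2}n^{-1/2}\|(y\circ\phi)[X]\|. \tag{6}$$
In particular, $\dim\mathcal K_p=kp$.

**Lemma 5.** *Let Assumptions 4 and 5 hold, with $0\le\theta<1$, $p\to\infty$ and $p=o(m_n)$. Then $\operatorname{tr}(\Pi_ph(\bar W))/(kp)\to\int h\,d\omega_\theta$ for every continuous $h$ on $[-1,1]$.*

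**Proof of Lemma 5.** Let $\Phi=\phi(\bar W)$, and let $\Phi_p$ be the restriction of $\Pi_p\Phi$ to $\mathcal K_p$. Write $\Pi_p\Phi^pJX=\sum_{j<p}\Phi^jJXC_j$ with $k\times k$ matrices $C_j$. In the basis $\Phi^jx_l$, the operator $\Phi_p$ is a block companion matrix. Its characteristic polynomial is
$$\chi(z)=\det\mathbf y(z),\qquad\mathbf y(z)=z^pI-\sum_{j<p}z^jC_j .$$

Column $l$ of $\mathbf y$ represents the residual $(I-\Pi_p)\Phi^px_l$. The polynomial $2^{1-p}T_p$ is monic, and the eigenvalues of $\Phi$ lie within $o(1)$ of $[-1,1]$. The norm of this residual is therefore at most
$$2^{1-p}\|T_p(\Phi)x_l\|\le\sqrt n\,2^{-p}e^{o(p)}.$$
By (6), every entry of $\mathbf y$ is bounded by $2^{-p}e^{o(p)}$ on $[-1,1]$. Hence $\max_{[-1,1]}|\chi|^{1/(kp)}\le\frac12+o(1)$.

For monic polynomials of growing degree with this property, the normalized zero counting measures converge weakly to the arcsine law (Blatt, Saff and Simkani (1988, Theorem 2.1)). The zeros of $\chi$ are bounded by $\|\Phi\|\le C$. So, for each fixed $j$,
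$$\operatorname{tr}(\Phi_p^j)/(kp)\to\int\phi^jd\omega_\theta .$$
The bounded operators $\Phi_p^j$ and $\Pi_p\Phi^j$ agree on $\mathcal K_{p-j}$, which has codimension $kj$ in $\mathcal K_p$. Their traces thus differ by $O(1)$. This proves the claim when $h$ is a polynomial in $\phi$.

Such polynomials are dense in $C[-1,1]$, because $\phi$ is injective there. The bound $|\operatorname{tr}(\Pi_ph(\bar W))|\le Ckp\max|h|$ completes the proof. ∎

## C Appendix: Proofs of Propositions

**Proof of Proposition 1.** Let $\Pi$ project onto the columns of $Q_0,\dots,Q_{m-1}$. Lemma 1(i) with $E=I-\Pi$ gives
$$N\le2dm+C\alpha^{-1/2}\sum_{j\ge m}\pi_j .$$
The tail decays geometrically, so $m=\lceil C(1+L)\rceil$ proves part 1.

For part 2, set $\bar N=1+\operatorname{tr}P^{\alpha_1}$. By (3), $\bar N=o(\mu)$. Also $\mu\le C\sqrt n$. Let $\xi$ be the bounded regression coefficient that defines $v$. Define the invertible matrix $\Gamma$ by the column operations
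$$Z\Gamma=\Big(\frac{WY-WX\beta_1-(X,WX)\xi}{\mu},\ (X,WX)(U'U)^{-1/2}\Big).$$
Then $F=f\Gamma=(v/\mu,\ U(U'U)^{-1/2})$ has orthonormal columns. With $e_1$ the first unit vector, (1) and (2) give
$$J\tilde RZ\Gamma=F+\mu^{-1}JRGR^{-1}\varepsilon e_1'-(\tilde\rho-\rho_0)JMZ\Gamma,$$
$$J\tilde R(Y-Z\delta_0)=J\varepsilon-(\tilde\rho-\rho_0)JMR^{-1}\varepsilon .$$
The last term of the first line has norm $O_p(1/\mu)$, because $\|Z\Gamma\|=O_p(\sqrt n/\mu)$.

Since $P^{\alpha_2}\le P\le P^{\alpha_1}$, the following bounds hold uniformly in $\alpha\in[\alpha_1,\alpha_2]$.

- For bounded nonrandom $E$, $\|P^{1/2}E\varepsilon\|^2\le\varepsilon'E'P^{\alpha_1}E\varepsilon=O_p(\bar N)$.
- $\|F'(I-P)F\|\le\|F'(I-P^{\alpha_2})F\|\to0$, by Lemma 1(iii) and (3).
- $F'(I-P)\varepsilon=o_p(1)$, by the preceding bound and Lemma 2(ii).

Using $P=PJ$, we obtain
$$P^{1/2}\tilde RZ\Gamma=P^{1/2}F+O_p(\sqrt{\bar N}/\mu). \tag{7}$$
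It follows that $\Gamma'Z'\tilde R'P\tilde RZ\Gamma=I+o_p(1)$ and
$$\Gamma'Z'\tilde R'P\tilde R(Y-Z\delta_0)=F'P\varepsilon+O_p\big(\bar N/\mu+\sqrt{\bar N/n}\big)=F'\varepsilon+o_p(1).$$
Thus $\Gamma^{-1}(\hat\delta-\delta_0)=F'\varepsilon+o_p(1)$ uniformly. Multiplying by the orthogonal matrix $(f'f)^{1/2}\Gamma$ gives the first expansion. The other two follow because the first row of $\Gamma$ is $e_1'/\mu$. ∎

**Proof of Proposition 2.** Consider the filter T. By Lemma 1(iii), a sufficiently small fixed $\alpha_0$ gives $F'P^{\alpha_0}F\ge I/2$. Moreover $P^1\ge\alpha_0P^{\alpha_0}$. Hence $cI\le F'P^1F\le I$.

Since $\operatorname{tr}P^1\le C$, equation (7) holds at $\alpha=1$ with remainder $O_p(1/\mu)$. Therefore $\hat V_1\asymp\mu^{-2}$ with probability tending to one. Apply Proposition 1 with $\alpha_1=\mu^{-3}$ and $\alpha_2=\mu^{-1}$. ∎

**Proof of Proposition 3.** For $\theta<1$, define
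$$e_+(p)=\operatorname{tr}((I-\Pi_p)P),\qquad e_-(p)=\operatorname{tr}(\Pi_p(I-P)).$$
These are nonnegative, and each changes by at most $k$ when $p$ changes by one. It suffices to find $p\to\infty$, with $p=O(L)$, such that
$$e_+(p)+e_-(p)=o(p). \tag{8}$$
Indeed, $N-kp=e_+(p)-e_-(p)$ and $P-\Pi_p=P(I-\Pi_p)-(I-P)\Pi_p$. The Cauchy–Schwarz inequality then gives
$$|\operatorname{tr}((P-\Pi_p)h(\bar W))|\le C\big(\sqrt{Ne_+(p)}+\sqrt{kp\,e_-(p)}\big)=o(p),$$
and Lemma 5 applies.

*Case $0<\theta<1$.* Let $p\to\infty$ with $p=O(L)$. Fix $1<\varrho_1<\varrho$. On $\mathcal E_{\varrho_1}$ we have $|\phi^{-1}|\le r_1$ for some $r_1<1/\theta$. Expand $(\phi^{-1})^j$ in Chebyshev polynomials and keep the terms of degree below $p$. By Lemma 3(i), uniformly in $j$,
$$\|(I-\Pi_p)Q_j\|_F\le\sqrt n\,r_1^j\varrho_1^{-p}e^{o(p)} .$$
The sum $\sum_j\pi_jr_1^{2j}$ is finite, and $\varrho_1$ is arbitrary. Lemma 1(i) therefore yields
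$$e_+(p)\le\alpha^{-1/2}\varrho^{-2p}e^{o(p)}. \tag{9}$$

Next fix $\varrho_2>\varrho$. By Lemma 4, $\phi$ maps a closed disc of some radius $r_2>1/\theta$ into $\mathcal E_{\varrho_2}$. A unit vector of $\mathcal K_p$ has the form $n^{-1/2}(y\circ\phi)[X]$. By (6) and Bernstein's inequality, $\|y\circ\phi\|\le Cp^{\kappa/2}\varrho_2^p$ on that disc. The Taylor coefficients of $y\circ\phi$ thus satisfy
$$\|\xi_j\|\le Cp^{\kappa/2}\varrho_2^pr_2^{-j}.$$
The sum $\sum_jr_2^{-2j}/\pi_j$ is finite. Apply Lemma 1(ii) to an orthonormal basis of $\mathcal K_p$. Since $\varrho_2$ is arbitrary,
$$e_-(p)\le\alpha^{1/2}\varrho^{2p}e^{o(p)}. \tag{10}$$

Now choose $p=\lceil L/(4\log\varrho)\rceil$. For any fixed $\epsilon\in(0,1)$, (9) and (10) show that $e_+(\lceil(1+\epsilon)p\rceil)$ and $e_-(\lfloor(1-\epsilon)p\rfloor)$ tend to zero. Hence $e_+(p)+e_-(p)\le2k\epsilon p+O(1)$. This proves (8), and $N/L\to k/(4\log\varrho)=c_\theta$.

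*Case $\theta=0$.* Choose $p=\min\{j:\pi_j\le\sqrt\alpha\}$. Then $p\to\infty$. Also $p=o(L)$, because $\log(1/\pi_j)/j\to\infty$. The space $\mathcal K_p$ is spanned by $Q_0,\dots,Q_{p-1}$, so
$$e_+(p)\le C\alpha^{-1/2}\sum_{j\ge p}\pi_j\le C.$$

Put $p'=\lfloor(1-\epsilon)p\rfloor$. By (6), a unit vector of $\mathcal K_{p'}$ equals $n^{-1/2}\sum_{j<p'}Q_j\xi_j$ with $\|\xi_j\|\le C^p$. For large $p$, Lemma 1(ii) gives
$$e_-(p')\le C^p\,\pi_{p-1}/\pi_{p'-1}.$$
The ratio is a product of at least $\epsilon p$ factors that tend to zero uniformly. Thus $e_-(p')\to0$, and (8) follows as before.

*Case $\theta=1$.* The proof of (10) remains valid with the map $\phi$ and the number $\varrho$ belonging to any $\theta'\in(0,1)$. Since $N\ge kp-e_-(p)$, this gives $\liminf N/L\ge c_{\theta'}$.

Because $b=1$, Fatou's lemma shows that $I_1\to\infty$ as $\theta'\to1$. Meanwhile
$$I_2\le\int_1^{1/\theta'^2}\frac{d\tau}{\sqrt{(\tau-1)(1-\theta'^2\tau)}}=\frac\pi{\theta'} .$$
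Hence $N/L\to\infty$.

Fix $r\in(|a|,1)$ and put $E=1_{[-r,r]}(\bar W)$. Let $\Pi$ project onto the columns of $EQ_0,\dots,EQ_{m-1}$. Lemma 1(i), applied to $(I-\Pi)E$, gives
$$\|EP^{1/2}\|_F^2\le Ckm+C\alpha^{-1/2}r^{2m}.$$
For a suitable $m$ this is $O(L)=o(N)$. All other eigenvalues of $\bar W$ eventually lie in $(r,1]$. Consequently,
$$|\operatorname{tr}(Ph(\bar W))-h(1)N|\le CN\max_{[r,1]}|h-h(1)|+o(N).$$
Let $r\to1$. ∎

**Proof of Proposition 4.** By Lemmas 1(iii) and 3(iii), $U'PU\ge cnI$ and $\|(I-P)v\|=o(\mu)$. Put
$$P_*=P-PU(U'PU)^{-1}U'P .$$
Then $0\le P_*\le P$, and $P-P_*$ has rank at most $2k$. Since $U'v=0$, we also have $\|P_*v-v\|=o(\mu)$.

Partialling out $U$ and using (2),
$$\hat\lambda-\lambda_0=\frac{(v+G\varepsilon)'P_*\varepsilon}{(v+G\varepsilon)'P_*(v+G\varepsilon)},$$
and the denominator equals $1/\hat V_\alpha$. By Lemma 2(i), the numerator is
$$v'\varepsilon+o_p(\mu)+\sigma^2\operatorname{tr}(PG)+O_p(\sqrt N),$$
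and the denominator is
$$\mu^2(1+o(1))+\sigma^2s_nN+O_p(\mu+\sqrt N).$$

Since $JG=g(\bar W)$, Proposition 3 gives $\operatorname{tr}(PG)/N\to g_1$. If $W$ is symmetric, it also gives $s_n\to g_2$. In general $s_n\le C$, and
$$(g_2+o(1))N=\operatorname{tr}(Pg(\bar W)^2)\le\|P^{1/2}g(\bar W)\|_F\,\|g(\bar W)P^{1/2}\|_F\le CN\sqrt{s_n}.$$
So $s_n\ge c$. As $N\to\infty$, we have $\mu+\sqrt N=o(\mu^2+N)$. This proves (5).

Next consider the sign of $g_1$. Let $\theta<1$ and $\bar\tau=(a+b)/2>0$. The density of $\omega_\theta$ relative to $\omega_0$ is proportional to $w^{-1/2}$, where $w(\tau)=(1-\theta^2a\tau)(1-\theta^2b\tau)$. For $x\ge0$,
$$w(\bar\tau+x)-w(\bar\tau-x)=-4x\bar\tau\theta^2(1-\theta^2ab)\le0 .$$
Since $\omega_0$ is symmetric about $\bar\tau$, it follows that $\int\tau\,d\omega_\theta\ge\bar\tau$. The same inequality is immediate for $\theta=1$. If $\lambda_0\ge0$, then $g(\tau)\ge\tau$, so $g_1\ge\bar\tau$.

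Finally, let $0<\theta<1$ and $g_1\ne0$. Recall that $N\sim c_\theta L$ and $\mu^2\asymp n\|\psi\|^2$. By (5),
$$\hat\lambda-\lambda_0=\frac{\sigma^2g_1N}{\mu^2+\sigma^2s_nN}+o_p(1),$$
which proves part 1.

For part 2, Lemma 3(iii) and Lindeberg's theorem give $v'\varepsilon/\mu\overset d\to\mathcal N(0,\sigma^2)$. Along any subsequence with $L=O(\mu)$,
$$\mu(\hat\lambda-\lambda_0)=v'\varepsilon/\mu+\sigma^2g_1c_\theta L/\mu+o_p(1).$$
Along any subsequence with $L/\mu\to\infty$, the left side has the sign of $g_1$ and is of order $\min(L/\mu,\mu)\to\infty$. These two statements prove part 2. ∎

**Proof of Proposition 5.** Here $v=0$ and $g(\tau)=\tau$. Equation (5) gives $\hat\lambda=g_1/s_n+o_p(1)$, with $g_1\ge(a+b)/2$. The first two moments of $\omega_0$ are $(a+b)/2$ and $(3a^2+2ab+3b^2)/8$. This proves part 2 and the first claim of part 1.

The estimation error of the other coefficients is $(U'PU)^{-1}U'P(\varepsilon-\hat\lambda WY)=O_p(1)$. Hence $\hat\sigma^2=O_p(1)$. Since $1/\hat V_\alpha=\sigma^2s_nN(1+o_p(1))\to\infty$, the $t$-ratio diverges.

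For OLS, replace $P$ by $J$ in the formula for $\hat\lambda$. By Lemma 2(i), the numerator is
$$\sigma^2\operatorname{tr}(JW)+O_p(\sqrt n)=-\sigma^2\bar r+O_p(\sqrt n),$$
and the denominator is $\sigma^2\|JW\|_F^2+O_p(\sqrt n)$. Assumption 4 gives $\|JW\|_F^2\ge\sum_i\tau_i^2\ge cn$, which proves part 3. ∎

**Proof of Proposition 6.** *Part 1.* The eigenvalues of $W$ are the values of
$$\varphi(x)=|S|^{-1}\sum_{s\in S}\cos(s'x)$$
on the grid $(2\pi/\ell)\{0,\dots,\ell-1\}^\kappa$. The range of $\varphi$ is $[a,1]$, and $a<0$ because $\varphi$ has mean zero.

Rescale $\varphi$ affinely to a function $\tilde\varphi$ with range $[-1,1]$. The functions $1\pm\tilde\varphi$ are nonnegative with bounded Hessians. Taylor's formula then gives
$$\|\nabla\tilde\varphi\|^2\le C\min(1-\tilde\varphi,1+\tilde\varphi)\le C(1-\tilde\varphi^2).$$
Thus $\arccos\tilde\varphi$ is Lipschitz, and the preimage of each cell of order $m$ contains a ball of radius $c/m$. Since $m_n=o(\ell)$, this ball contains at least $cnm^{-\kappa}$ grid points, even after the origin is removed.

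*Part 2.* On the ring, $\varphi=(\cos x+\frac14)^2-\frac9{16}$. On the hexagonal map, $\varphi=(|1+e^{ix_1}+e^{-ix_2}|^2-3)/6$. These formulas give the stated values of $a$, and Proposition 5 gives those of $\lambda^*(0)$.

Both values of $\lambda^*(0)$ are below $\lambda^*(1)=1$. So $y(\tau)=\tau-\lambda^*(0)\tau^2$ has the sign of $\tau$ on $[a,1]$, and $\int y\,d\omega_0=0$. For $0<\theta<1$, with $w$ as in the proof of Proposition 4,
$$w(\tau)-1=-\theta^2\tau(1+a-\theta^2a\tau).$$
In both examples the last factor is at least $1+a-a^2>0$. Hence $w^{-1/2}-1$ also has the sign of $\tau$, and
$$\int yw^{-1/2}d\omega_0=\int y\,(w^{-1/2}-1)\,d\omega_0\ge0 .$$
This is the inequality $\lambda^*(\theta)\ge\lambda^*(0)$.

*Part 3.* Let $A$ be the adjacency matrix and $D$ the degree matrix. Every link lies in two faces, so
$$0\le\sum_{\text{faces }\{i,j,l\}}(z_i+z_j+z_l)^2=z'Dz+2z'Az\quad\text{for all }z.$$
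The spectrum of $W$ therefore lies in $[-1/2,1]$.

By changing only the rows and columns of the $O(\ell)$ boundary nodes of the piece, we can turn $D^{-1/2}AD^{-1/2}$ into the direct sum of the hexagonal torus matrix and another symmetric matrix. By interlacing, the number of eigenvalues in any interval changes by $O(\sqrt n)$. By part 1, each cell of order $m\le n^{1/5}$ thus contains at least $cnm^{-2}-C\sqrt n$ eigenvalues. For large $n$ this exceeds $cnm^{-2}/2$. ∎
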